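# When Must the Tracker Be Mixed? Exact Connectivity Conditions for Gradient Tracking with Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking methods solve decentralized optimization problems by mixing, over a network, both the decision variable and an auxiliary variable called the tracker. In the randomized framework of Berahas, Bollapragada and Gupta, each communicated quantity may use its own subnetwork, and the known guarantees require the tracker's subnetwork to be connected. We determine exactly which communication matrices give a convergent method for small step sizes when the local functions are smooth and strongly convex. If every iteration communicates, the tracker's subnetwork must be connected. If any positive fraction of the iterations is local, it may even be empty. In one dimension, it then suffices that the subnetworks of the tracker and of the gradient differences are jointly connected. In higher dimensions, a lumpability-type condition is also needed, and without it the method diverges on a quadratic problem for all small step sizes. Consequently, adding an edge or a consensus step can destroy convergence. We also give explicit complexity bounds for the method that never mixes its tracker.

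## 1 Introduction

We study the minimization of an average of functions that are held by the nodes of a network. Gradient tracking methods do this with two variables per node: a copy of the decision variable, and a tracker that estimates the average gradient.

Berahas, Bollapragada and Gupta [1, 2] unified these methods using four communication matrices, each supported on its own subset of the edges. The matrix $W_1$ mixes the decision variable, $W_2$ the search direction, $W_3$ the tracker, and $W_4$ the gradient differences. Their randomized framework RGTA [1] communicates with probability $p$ and otherwise takes a local step. They prove linear convergence when the graphs of $W_1$ and $W_3$ are connected. Their error bound cannot contract otherwise, and they describe these conditions as minimal.

We ask which conditions the algorithm itself needs. The answer changes as soon as local steps are present. A local step changes the tracker through the curvature of the local function. When communication pulls the iterates back together, $W_4$ distributes the resulting gradient change among neighbors. Together, the two steps move tracker mass along edges that $W_3$ never uses. This transport can replace the mixing of the tracker, but it can also be unstable.

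### 1.1 Literature Review

Gradient tracking goes back to Aug-DGM, NEXT, DIGing and related methods [3, 4, 5, 6]. Its connectivity assumptions have been relaxed to time-varying graphs that mix over windows of iterations [5, 7], and to pairs of directed graphs whose spanning trees share a root [8]. Local steps are analyzed in [2, 9, 10], and their ability to save communication is studied in [11, 12]. A stochastic version of RGTA appears in [13]. To our knowledge, all existing guarantees for gradient tracking require the matrices applied to the tracker to connect the network, at least over time.

Our analysis leads to a consensus system with nonsymmetric matrix weights. Such systems are studied in [14], including the case where each agent applies one matrix to all of its neighbors. Our condition produces a similar structure, and it weakens lumpability of Markov chains [15].

The proofs use several standard tools. These are error recursions of the kind in [1, 6], the separation of slow and fast variables and Chetaev's instability argument [16], a norm weighted by a Laplacian pseudoinverse as in primal-dual analyses [17], and the Rota–Strang norm [18].

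### 1.2 Contributions

1. We give necessary and sufficient conditions for convergence at small step sizes, for all communication matrices and in every dimension (Table 1 and Corollary 8). They cover both RGTA and the deterministic framework GTA [2].
2. We show that the tracker need not be mixed at all. For $W_3=I$ and $0<p<1$, we prove an explicit linear rate that is sharp up to a factor of two in the exponent (Theorem 11).
3. We show that the instability also affects connected networks. When links of weight $\delta$ join the clusters of an unstable design, the stable step size is independent of $\delta$ for $p=1$. For every fixed $p<1$, divergence occurs already at step sizes of order $\delta$ (Theorem 10).

We assume that each local function is strongly convex, whereas [1] assumes this only of their average. Remark 2 shows that some such strengthening is necessary.

### 1.3 Paper Organization

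Section 2 describes the problem, the algorithm and the connectivity conditions. Section 3 contains the classification and the complexity bounds. Section 4 works through an example, and Section 5 concludes.

## 2 Problem Formulation and Algorithm

### 2.1 Decentralized Optimization Problem

A connected undirected network of $n\ge2$ nodes must solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),$$

where only node $j$ knows $f_j$.

Bold letters denote vectors in $\mathbb R^{nd}$ with one block per node, and $\nabla\mathbf f(\mathbf x)$ has blocks $\nabla f_j(x_j)$. Scalar matrices act on such vectors through their Kronecker product with $I_d$, which we omit. We write $J=1_n1_n^T/n$ and $\bar{\mathbf x}=J\mathbf x=1_n\otimes\bar x$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

A *communication matrix* is symmetric and doubly stochastic, has a positive diagonal, and has its other nonzero entries on edges of the network. Its *graph* consists of the edges with positive weight. It is a *mixing matrix* if its graph is the whole network.

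### 2.2 The Gradient Tracking Framework

Fix communication matrices $W_1,\dots,W_4$ and a number $n_c\ge1$ of consensus steps, and let $V_i=W_i^{n_c}$. Starting from $\mathbf x_0$ and $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$, the method with step size $\alpha>0$ is

$$
\begin{aligned}
\mathbf x_{k+1}&=S_{1,k}\mathbf x_k-\alpha S_{2,k}\mathbf y_k,\\
\mathbf y_{k+1}&=S_{3,k}\mathbf y_k+S_{4,k}\big(\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)\big),
\end{aligned}
\qquad
S_{i,k}=\begin{cases}V_i,&\theta_k=1,\\ I,&\theta_k=0.\end{cases}
\tag{1}
$$

The $\theta_k$ are independent, with $\mathbb P[\theta_k=1]=p_k$. The sequence $(p_k)$ is periodic with mean $p\in(0,1]$, and we put $q=1-p$. A constant sequence gives RGTA [1], and the repeated pattern $(0,\dots,0,1)$ gives GTA [2]. We call $(W_1,\dots,W_4,n_c,(p_k))$ a *design*.

The connected components $\mathcal C_1,\dots,\mathcal C_m$ of the graph of $W_3$ are called *clusters*. Let $[j]$ be the index of the cluster containing node $j$, and define

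$$v_j(a)=\sum_{i\in\mathcal C_a}[V_4]_{ij},\qquad s_j=\sum_{a\ne[j]}v_j(a).$$

Node $j$ is a *gateway* if $s_j>0$. Its *exit distribution* $\nu_j\in\mathbb R^m$ is given by $\nu_j(a)=v_j(a)/s_j$ for $a\neq[j]$, and $\nu_j([j])=0$. We use three conditions.

- **(C1)** The graph of $W_1$ is connected.
- **(C2)** The union of the graphs of $W_3$ and $W_4$ is connected.
- **(C3)** Any two gateways in the same cluster have the same exit distribution.

**Table 1.** Necessary and sufficient conditions for convergence.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $p=1$ | (C1) and $m=1$ | (C1) and $m=1$ |
| $p<1$ | (C1), (C2) | (C1), (C2), (C3) |

**Remark 1.** We note three features of these conditions.

- **Known case.** The guarantees of [1, 2] correspond to (C1) and $m=1$, where (C2) and (C3) hold trivially.
- **Irrelevant parameters.** The matrix $W_2$ plays no role. The schedule matters only through whether $p<1$.
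- **Consensus steps.** Condition (C3) concerns $W_4^{n_c}$, so it depends on $n_c$.

## 3 Convergence Analysis

We first isolate a slowly varying quantity and show that it drives all other errors. We then determine when its dynamics are stable.

**Assumption 1.** Each $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $\kappa=L/\mu$, let $x^*$ minimize $f$, and let $\mathbf x^*=1_n\otimes x^*$. As in [1], the error vector is

$$r_k=\mathbb E\big(\|\bar x_k-x^*\|,\ \|\mathbf x_k-\bar{\mathbf x}_k\|,\ \|\mathbf y_k-\bar{\mathbf y}_k\|\big).$$

A design is *convergent in dimension $d$* if, for every problem on $\mathbb R^d$ satisfying Assumption 1, there is $\bar\alpha>0$ such that $r_k\to0$ for all $\mathbf x_0$ and all $\alpha\in(0,\bar\alpha]$.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the design, on $d$, $\mu$ and $L$, and on any fixed seminorm in use, but not on $\alpha$ or $k$. "Small $\alpha$" means that $\alpha$ is below such a constant. We write $\mathbb E_k$ for the expectation given $\theta_0,\dots,\theta_{k-1}$.

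Let $Q\in\{0,1\}^{n\times m}$ have the cluster indicators as columns, and set

$$N=Q^TQ,\qquad \Pi=QN^{-1}Q^T,\qquad \Lambda=I-V_4,\qquad U=\Big\{u\in(\mathbb R^d)^m:\sum_a u_a=0\Big\}.$$

With $e_a$ the coordinate vectors of $\mathbb R^m$,

$$\text{column } j \text{ of } Q^T\Lambda \text{ is } s_j(e_{[j]}-\nu_j) \text{ if } j \text{ is a gateway, and } 0 \text{ otherwise.}\tag{2}$$

Let $\mathcal H$ be the set of matrices $H=\operatorname{diag}(H_1,\dots,H_n)$ with symmetric blocks $\mu I\preceq H_j\preceq LI$. Define

$$M(H)=Q^T\Lambda HQN^{-1},\qquad \mathbf g_k=\nabla\mathbf f(\mathbf x_k)-\nabla\mathbf f(\mathbf x^*),\qquad u_k=Q^T(\mathbf y_k-V_4\mathbf g_k).$$

The range of $M(H)$ lies in $U$. Our first lemma shows that communication steps conserve $u_k$, so only local steps can drive it to zero.

**Lemma 1.** Under Assumption 1, $J\mathbf y_k=J\mathbf g_k$, $u_k\in U$, and

$$u_{k+1}=u_k-(1-\theta_k)\,\alpha\,Q^T\Lambda H_k\mathbf y_k,\tag{3}$$

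where $H_k\in\mathcal H$ is determined by $(\mathbf x_k,\mathbf y_k)$. For quadratic functions, $H_k$ can be taken to be the block diagonal matrix of Hessians.

*Proof.* Averaging the second line of (1) and telescoping gives $J\mathbf y_k=J\nabla\mathbf f(\mathbf x_k)=J\mathbf g_k$. Hence $u_k\in U$.

The map $x\mapsto\nabla f_j(x)-\frac{L+\mu}2x$ is $\frac{L-\mu}2$-Lipschitz. Its increment between two points is therefore the image of their difference under a scaled reflection of norm at most $\frac{L-\mu}2$. Thus there is $H_k\in\mathcal H$ with

$$\nabla\mathbf f(\mathbf x_k-\alpha\mathbf y_k)-\nabla\mathbf f(\mathbf x_k)=-\alpha H_k\mathbf y_k.$$

If $\theta_k=1$, then $\mathbf y_{k+1}-V_4\mathbf g_{k+1}=V_3\mathbf y_k-V_4\mathbf g_k$. Since $Q^TV_3=Q^T$, we get $u_{k+1}=u_k$. If $\theta_k=0$, then

$$\mathbf y_{k+1}-V_4\mathbf g_{k+1}=\mathbf y_k-V_4\mathbf g_k+\Lambda(\mathbf g_{k+1}-\mathbf g_k),$$

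and $\mathbf g_{k+1}-\mathbf g_k=-\alpha H_k\mathbf y_k$. ∎

The remaining errors are

$$X_k=\|\bar{\mathbf x}_k-\mathbf x^*\|,\quad Y_k=\|\mathbf x_k-\bar{\mathbf x}_k\|,\quad Z_k=\|(I-\Pi)\mathbf y_k\|,\quad R_k=X_k+Y_k+Z_k.$$

We have $\|\mathbf g_k\|\le L(X_k+Y_k)$ and $\mathbf y_k-QN^{-1}u_k=(I-\Pi)\mathbf y_k+\Pi V_4\mathbf g_k$. Therefore

$$\|\mathbf y_k-QN^{-1}u_k\|\le(1+L)R_k,\qquad \|\mathbf y_k\|\le\|u_k\|+(1+L)R_k.\tag{4}$$

Since also $\|\bar{\mathbf y}_k\|\le\|\mathbf g_k\|$, both $\|r_k\|$ and $\mathbb E[R_k+\|u_k\|]$ are within constant factors of $\mathbb E[X_k+Y_k+\|\mathbf y_k\|]$. Hence

$$c\,\|r_k\|\le\mathbb E\big[R_k+\|u_k\|\big]\le C\,\|r_k\|.\tag{5}$$

**Lemma 2.** Suppose Assumption 1 and (C1) hold. For small $\alpha$, there are variables $\Psi_k$ with $X_k+c\alpha(Y_k+Z_k)\le\Psi_k\le CR_k$ and

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\tfrac{\alpha\mu}2R_k+C\alpha^2\|u_k\|.$$

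*Proof.* The eigenvalues of a communication matrix lie in $(-1,1]$. Hence $\sigma=\max\{\|V_1-J\|,\|V_3-\Pi\|\}<1$. Let $\eta_k=1-p_k(1-\sigma)$. For $\alpha\le1/L$,

$$
\begin{aligned}
X_{k+1}&\le(1-\alpha\mu)X_k+\alpha LY_k,\\
\mathbb E_kY_{k+1}&\le\eta_kY_k+\alpha\|\mathbf y_k\|,\\
\mathbb E_kZ_{k+1}&\le\eta_kZ_k+2LY_k+\alpha L\|\mathbf y_k\|.
\end{aligned}\tag{6}
$$

The first line compares $\bar x_{k+1}=\bar x_k-\alpha\bar y_k$ with a gradient step on $f$ from $\bar x_k$. The second uses $(I-J)S_{1,k}=(S_{1,k}-J)(I-J)$. The third uses $(I-\Pi)S_{3,k}=(S_{3,k}-\Pi)(I-\Pi)$ and $\|\mathbf x_{k+1}-\mathbf x_k\|\le2Y_k+\alpha\|\mathbf y_k\|$.

Since $p>0$, the sums $w_k=1+\eta_k+\eta_k\eta_{k+1}+\cdots$ are finite. They are periodic and satisfy $\eta_kw_{k+1}=w_k-1$. Let $\bar w=\max_kw_k$ and $K_0=\mu+L+2\mu L\bar w$, and define

$$\Psi_k=X_k+\alpha w_k(K_0Y_k+\mu Z_k).$$

By (6),

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\alpha\mu R_k+\alpha^2\bar w(K_0+\mu L)\|\mathbf y_k\|.$$

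The claim follows from (4). ∎

The next lemma transfers contraction or expansion of $I-\alpha M(H)$ to the iterates.

**Lemma 3.** Suppose Assumption 1 holds. Let $|\cdot|$ be a seminorm on $U$, let $\tau\in\mathbb R$, and set

$$F_k=\omega_k|u_k|,\qquad \omega_k=\exp\Big(\alpha\tau\sum_{l<k}(p_l-p)\Big).$$

For small $\alpha$ we have $\omega_k\in[\frac12,2]$, and the following hold.

(a) If $|u-\alpha M(H_k)u|\le(1+\alpha\tau)|u|$ on $U$, then

$$\mathbb E_kF_{k+1}\le(1+\alpha q\tau)F_k+C\alpha R_k+C\alpha^2\|u_k\|.$$

(b) If $|u-\alpha M(H_k)u|\ge(1+\alpha\tau)|u|$ on $U$, then

$$\mathbb E_kF_{k+1}\ge(1+\alpha q\tau)F_k-C\alpha R_k-C\alpha^2\|u_k\|.$$

*Proof.* The sums defining $\omega_k$ are bounded by periodicity. By (3) and (4),

$$u_{k+1}=u_k-(1-\theta_k)\alpha M(H_k)u_k+\xi_k,\qquad \xi_k\in U,\quad\|\xi_k\|\le C\alpha R_k.$$

Take seminorms and conditional expectations, and use

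$$\omega_{k+1}\big(1+\alpha(1-p_k)\tau\big)=\omega_k\big(1+\alpha q\tau+O(\alpha^2)\big).\qquad∎$$

We now identify when one norm contracts for all $H\in\mathcal H$. A common norm is needed because $H_k$ varies along the iterates.

**Lemma 4.** Suppose that $m\ge2$, that (C2) holds, and that either (C3) holds or $d=1$. Then there are a norm $|\cdot|$ on $U$ and $\tau>0$ such that, for small $\alpha$,

$$|u-\alpha M(H)u|\le(1-\alpha\tau)|u|\qquad\text{for all }u\in U,\ H\in\mathcal H.$$

*Proof.* The matrix $\mathcal L=Q^T\Lambda Q$ is the Laplacian of a weighted undirected graph on the clusters. This graph is connected by (C2), so $\mathcal L$ is positive definite on $U$ and every cluster has a gateway.

*Suppose (C3) holds.* Let $t_j=s_j/\sum_{i\in\mathcal C_{[j]}}s_i$. By (2) and (C3), column $j$ of $Q^T\Lambda$ equals $t_j\mathcal Le_{[j]}$. Hence $M(H)=\mathcal LG$, where $G$ is block diagonal with blocks

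$$\frac1{|\mathcal C_a|}\sum_{j\in\mathcal C_a}t_jH_j.$$

In particular, $\frac\mu nI\preceq G\preceq LI$. Let $|u|^2=\langle u,\mathcal L^\dagger u\rangle$. For $\alpha\le1/(L\|\mathcal L\|)$,

$$|u-\alpha\mathcal LGu|^2=|u|^2-2\alpha\langle u,Gu\rangle+\alpha^2\langle Gu,\mathcal LGu\rangle\le|u|^2-\frac{\alpha\mu}n\|u\|^2.\tag{7}$$

This proves the claim.

*Suppose $d=1$.* By (2), the columns of $M(H)$ sum to zero and its diagonal entries are at most $L$. For $a\ne b$ we have $M(H)_{ab}\le\frac\mu n\mathcal L_{ab}\le0$.

Let $\alpha_0=1/(2L)$. Then $T(H)=I-\alpha_0M(H)$ is column stochastic. Its entries on the diagonal and on the edges of the cluster graph are bounded below by a positive constant, uniformly in $H$. Thus there is $\varepsilon\in(0,1)$ such that every product $T$ of $m-1$ of these matrices has all entries at least $\varepsilon$. For $u\in U$,

$$\|Tu\|_1=\|(T-\varepsilon1_m1_m^T)u\|_1\le(1-\varepsilon)\|u\|_1.$$

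Let $\rho=(1-\varepsilon)^{1/(m-1)}$ and define

$$|u|=\sup\big\{\rho^{-t}\|T(H^{(t)})\cdots T(H^{(1)})u\|_1:\ t\ge0,\ H^{(1)},\dots,H^{(t)}\in\mathcal H\big\}.$$

This is a finite norm on $U$, and $|T(H)u|\le\rho|u|$. For $\alpha\le\alpha_0$,

$$I-\alpha M(H)=\Big(1-\frac\alpha{\alpha_0}\Big)I+\frac\alpha{\alpha_0}T(H).$$

The claim follows with $\tau=(1-\rho)/\alpha_0$. ∎

**Theorem 5 (sufficiency).** Suppose Assumption 1 and the conditions in the relevant cell of Table 1 hold. Then, for small $\alpha$, all $\mathbf x_0$ and all $k$,

$$\|r_k\|\le C(1-c\alpha)^k\|r_0\|.$$

*Proof.* If $m=1$, then $u_k=0$ and we set $F_k=0$. Otherwise $q>0$, and we apply Lemma 3(a) with the norm of Lemma 4 and with $-\tau$ in place of $\tau$.

Let $\Phi_k=F_k+K\Psi_k$. For a sufficiently large constant $K$, Lemmas 2 and 3 give

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-c\alpha F_k-\alpha R_k+C\alpha^2\|u_k\|.$$

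Since $\|u_k\|\le CF_k$ and $\Psi_k\le CR_k$, we obtain $\mathbb E\Phi_k\le(1-c\alpha)^k\Phi_0$ for small $\alpha$.

By (4) and the lower bound on $\Psi_k$,

$$X_k+\|u_k\|+\alpha\|\mathbf y_k\|\le C\Phi_k.$$

Products of consecutive $\eta_k$ decay geometrically at a rate independent of $\alpha$. Unrolling the second line of (6), and then the third, therefore gives

$$\mathbb E[Y_k+Z_k]\le C(1-c\alpha)^k(\Phi_0+Y_0+Z_0)$$

for small $\alpha$. The result follows from (5). ∎

We turn to necessity. A positive definite matrix can turn a vector by any angle less than $90^\circ$. In two dimensions, three nodes can use this freedom to exploit any violation of (C3).

**Lemma 6.** Suppose $d\ge2$ and (C3) fails. Then there are positive definite $H_1,\dots,H_n$ such that the restriction of $-M(H)$ to $U$ has an eigenvalue with positive real part.

*Proof.* For each gateway $h$, write $G_h=s_hH_h/|\mathcal C_{[h]}|$. By (2),

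$$-M(H)u=\sum_{h\text{ gateway}}(\nu_h-e_{[h]})\otimes G_hu_{[h]}.\tag{8}$$

Since (C3) fails, there are gateways $i,j\in\mathcal C_b$ and a cluster $a\ne b$ with $\nu:=\nu_i(a)>\nu':=\nu_j(a)$. Some $l\in\mathcal C_a$ has $[V_4]_{li}>0$. By symmetry of $V_4$, node $l$ is a gateway and $\varrho:=\nu_l(b)>0$.

In the plane of the first two coordinates of $\mathbb R^d$, let

$$z_i=(1,t),\qquad z_j=(1,1-t),\qquad z_l=(3,1)/\varrho,$$

and define

$$u=\sum_{h\in\{i,j,l\}}(\nu_h-e_{[h]})\otimes z_h\in U.$$

Then $u_b=-z_i-z_j+\varrho z_l=(1,0)$ and $u_a=\nu z_i+\nu'z_j-z_l$. Consequently,

$$\langle z_i,u_b\rangle=\langle z_j,u_b\rangle=1,\qquad \varrho\langle z_l,u_a\rangle=(\nu-\nu')t+3\nu+4\nu'-10/\varrho.$$

Choose $t$ so large that the last quantity is positive.

Whenever $\langle z,v\rangle>0$, the matrix

$$\frac{zz^T}{\langle z,v\rangle}+I-\frac{vv^T}{\|v\|^2}$$

is positive definite and maps $v$ to $z$. We can therefore choose positive definite $H_i,H_j,H_l$ with $G_hu_{[h]}=z_h$ for $h\in\{i,j,l\}$.

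If all other blocks of $H$ are zero, (8) gives $-M(H)u=u$. Now replace these zero blocks by $\varepsilon I$. For small $\varepsilon>0$, an eigenvalue near $1$ remains, by continuity. ∎

**Theorem 7 (necessity).** In each case below, there are quadratic functions satisfying Assumption 1 and a point $\mathbf x_0$, both independent of $\alpha$, with the stated behavior.

(i) If (C1) fails, then $r_k\not\to0$ for every $\alpha>0$.

(ii) If (C2) fails, or if $p=1$ and $m\ge2$, then $r_k\not\to0$ for every $\alpha>0$.

(iii) If (C1) holds, (C3) fails, $p<1$ and $d\ge2$, then $\|r_k\|\ge c(1+c\alpha)^k$ for small $\alpha$ and all $k$.

*Proof.* (i) Choose $\mathbf x_0\ne\bar{\mathbf x}_0$ with $W_1\mathbf x_0=\mathbf x_0$, and let $f_j(x)=\frac12\|x-x_{j,0}\|^2$. Then $\mathbf y_0=0$ and the iterates never move.

For the other two cases we use

$$f_j(x)=\tfrac12x^TH_jx+\ell_j^Tx,\qquad \boldsymbol\ell=QN^{-1}\hat u,\qquad \mathbf x_0=0,\tag{9}$$

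with $\hat u\in U$. Then $\sum_j\ell_j=0$, so $x^*=0$, $R_0=0$ and $u_0=\hat u$.

(ii) Take $H=I$. If $p=1$ and $m\geq2$, choose any $\hat u\ne0$. Then $u_k=\hat u$ for all $k$ by (3).

If (C2) fails, let $\chi\in\{0,1\}^m$ indicate the clusters in one component of the union graph. Then $\Lambda Q\chi=0$, so $\chi^Tu_k$ is constant by (3). Since $\chi$ is not constant, we can choose $\hat u$ with $\chi^T\hat u\ne0$. In both situations (5) gives $r_k\not\to0$.

(iii) Take $H$ from Lemma 6 and write $M=M(H)$. Let $\lambda>0$ be the real part of an eigenvalue of $-M$ on $U$. Split $U=U_+\oplus U_-$ into real invariant subspaces, where $U_+$ corresponds to the eigenvalues with real part at least $\lambda$. Choose $0<\tau_-<\tau_+<\lambda$ so that all other eigenvalues have real part below $\tau_-$.

By Lyapunov's matrix theorem, there are inner products on $U_+$ and $U_-$ such that, for nonzero $v$ in the respective subspace,

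$$\langle v,-Mv\rangle_+>\tau_+|v|_+^2,\qquad \langle v,-Mv\rangle_-<\tau_-|v|_-^2.$$

Composing these norms with the spectral projections gives seminorms $|\cdot|_\pm$ on $U$ whose sum is a norm. For small $\alpha$, the pair $(|\cdot|_+,\tau_+)$ satisfies the hypothesis of Lemma 3(b), and $(|\cdot|_-,\tau_-)$ satisfies that of Lemma 3(a).

Let $F_k^\pm$ be the corresponding variables, and set

$$D_k=F_k^+-F_k^--K\Psi_k,\qquad \tau=\tfrac12(\tau_++\tau_-),\qquad\Delta=\tfrac12(\tau_+-\tau_-).$$

Choose $K$ so large that the term $K\alpha\mu R_k/2$ from Lemma 2 dominates the two terms $C\alpha R_k$ from Lemma 3. Since $\Psi_k\ge0$,

$$\mathbb E_kD_{k+1}\ge(1+\alpha q\tau)D_k+\alpha q\Delta(F_k^++F_k^-)-C\alpha^2\|u_k\|\ge(1+\alpha q\tau)D_k\tag{10}$$

for small $\alpha$. Take $0\ne\hat u\in U_+$. Then $D_0=|\hat u|_+>0$, while $D_k\le C\|u_k\|$. The claim follows from (10) and (5). ∎

Theorems 5 and 7 together give the classification.

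**Corollary 8.** A design is convergent in dimension $d$ if and only if it satisfies the conditions of Table 1. Every convergent design converges linearly.

**Corollary 9.** Suppose $p<1$ and (C1) and (C2) hold. The design is convergent in every dimension in each of the following cases:

(a) $W_3=I$, or more generally, no cluster has two gateways;

(b) there are at most two clusters;

(c) $W_4$ is lumpable with respect to the clusters, that is, $W_4Q=QT$ for some matrix $T$.

*Proof.* In case (a), condition (C3) is vacuous. In case (b), a gateway has only one cluster to exit to. In case (c), $V_4Q=QT^{n_c}$, so $v_j(a)$ depends on $j$ only through $[j]$. ∎

**Remark 2.** These results rely on local curvature. Suppose only $f$ is required to be strongly convex, as in [1], and let $m\ge3$. Use (9) with $H_1=I$ and all other $H_j=0$. Identity (3) still holds, so $u_k-u_0$ stays in a fixed subspace of dimension at most $d$. Since $\dim U=(m-1)d>d$, we can choose $\hat u$ outside this subspace, and then $r_k\not\to0$.

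The instability in Theorem 7 persists when weak links make the tracker's graph connected.

**Theorem 10.** Consider RGTA with $n_c=1$ and $d\ge2$, for a design that satisfies (C1) and violates (C3). Let $W$ be a mixing matrix, and replace $W_3$ by $(1-\delta)W_3+\delta W$, where $0<\delta<1$. There are $\bar\alpha,c>0$, independent of $\delta$, such that the following hold.

(i) If $p=1$ and Assumption 1 holds, then $r_k\to0$ linearly whenever $\alpha,\delta\le\bar\alpha$.

(ii) If $p<1$, then $\|r_k\|\to\infty$ on the problem of Theorem 7(iii) whenever $\delta/c\le\alpha\le\bar\alpha$.

*Proof.* Keep the clusters of the original $W_3$. A communication step now adds $\delta(W-W_3)\mathbf y_k$ to $\mathbf y_{k+1}$. Hence (3) gains the term $-\theta_k\delta Q^T(I-W)\mathbf y_k$, and the third line of (6) gains $2\delta\|\mathbf y_k\|$. For small $\alpha+\delta$, Lemma 2 therefore holds with $\alpha(\alpha+\delta)$ in place of $\alpha^2$.

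(i) Let $\mathcal L'=Q^T(I-W)Q$, which is the Laplacian of a connected graph. By (4),

$$\|u_{k+1}-(I-\delta\mathcal L'N^{-1})u_k\|\le C\delta R_k.$$

The computation (7), with $G=N^{-1}$, gives a norm in which $I-\delta\mathcal L'N^{-1}$ contracts $U$ by $1-c\delta$. Let $\Phi_k=|u_k|/\delta+K\Psi_k/\alpha$. For large $K$, and then small $\alpha+\delta$,

$$\Phi_{k+1}\le\Phi_k-c|u_k|-R_k+C(\alpha+\delta)\|u_k\|\le\Phi_k-\tfrac c2|u_k|-R_k.$$

Thus $\Phi_k$ decays geometrically, and so does $r_k$.

(ii) For $\delta\le\alpha$, Lemma 3 holds with $\alpha^2+\delta$ in place of $\alpha^2$. The error term in (10) becomes $C(\alpha^2+\delta)\|u_k\|$. It is still dominated by $\alpha q\Delta(F_k^++F_k^-)$ when $\alpha$ and $\delta/\alpha$ are small. The rest of the proof is unchanged. ∎

### 3.1 Computation and Communication Complexity

We now make the constants explicit for RGTA with $W_3=I$. In this case $Q=I$ and $u_k=\mathbf y_k-V_4\mathbf g_k$. Let $\lambda_i=1-\|V_i-J\|$.

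**Theorem 11.** Suppose Assumption 1 holds, $W_3=I$, $p_k\equiv p\in(0,1)$, and the graphs of $W_1$ and $W_4$ are connected. Let

$$\alpha\le\frac{p\lambda_1}{7L\sqrt\kappa},\qquad \Phi_k=X_k^2+\frac{4\alpha L}{p\lambda_1}Y_k^2+\frac{\langle u_k,\Lambda^\dagger u_k\rangle}{2qL^2}.$$

Then

$$\mathbb E\Phi_k\le\big(1-\alpha\mu(1-p)\lambda_4\big)^k\Phi_0.$$

*Proof.* We bound the three terms in turn. Let $B_j(x,z)=f_j(x)-f_j(z)-\langle\nabla f_j(z),x-z\rangle$. By strong convexity, cocoercivity and smoothness,

$$
\begin{aligned}
\langle\bar{\mathbf x}_k-\mathbf x^*,\mathbf g_k\rangle
&=\sum_j\big[B_j(\bar x_k,x^*)+B_j(x^*,x_{j,k})-B_j(\bar x_k,x_{j,k})\big]\\
&\ge\frac\mu2X_k^2+\frac1{2L}\|\mathbf g_k\|^2-\frac L2Y_k^2.
\end{aligned}
$$

Since $\bar{\mathbf x}_{k+1}=\bar{\mathbf x}_k-\alpha J\mathbf g_k$ and $\alpha\le1/(2L)$,

$$X_{k+1}^2\le(1-\alpha\mu)X_k^2-\frac\alpha{2L}\|\mathbf g_k\|^2+\alpha LY_k^2.\tag{11}$$

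Next, let $\gamma=p\lambda_1$. We have $Y_{k+1}\le(1-\theta_k\lambda_1)Y_k+\alpha\|\mathbf y_k\|$ and $\mathbb E(1-\theta_k\lambda_1)^2\le1-\gamma$. Young's inequality with parameter $\gamma/2$ gives

$$\mathbb E_kY_{k+1}^2\le\Big(1-\frac\gamma2\Big)Y_k^2+\frac{3\alpha^2}\gamma\|\mathbf y_k\|^2.\tag{12}$$

Finally, write $|u|^2=\langle u,\Lambda^\dagger u\rangle$ and $\|v\|_H^2=\langle v,H_kv\rangle$. On a local step, (3) and $\|\Lambda\|\le2$ give

$$|u_{k+1}|^2\le|u_k|^2-2\alpha\langle u_k,H_k\mathbf y_k\rangle+2\alpha^2L\|\mathbf y_k\|_H^2.$$

Since $\mathbf y_k-u_k=V_4\mathbf g_k$,

$$2\langle u_k,H_k\mathbf y_k\rangle=\|u_k\|_H^2+\|\mathbf y_k\|_H^2-\|V_4\mathbf g_k\|_H^2.$$

Communication steps leave $u_k$ unchanged. Using $\alpha\le1/(4L)$, we obtain

$$\mathbb E_k|u_{k+1}|^2\le|u_k|^2-\alpha q\mu\|u_k\|^2-\frac{\alpha q\mu}2\|\mathbf y_k\|^2+\alpha qL\|\mathbf g_k\|^2.\tag{13}$$

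Add (11), (12) and (13) with the weights in $\Phi_k$. The terms in $\|\mathbf g_k\|^2$ cancel. The coefficient of $\|\mathbf y_k\|^2$ is $12\alpha^3L/\gamma^2-\alpha\mu/(4L^2)$, which is nonpositive by the step size condition.

Since $\|u_k\|^2\ge\lambda_4|u_k|^2$, the three terms of $\Phi_k$ are left with factors at most $1-\alpha\mu$, $1-\gamma/4$ and $1-\alpha\mu q\lambda_4$. The last of these is the largest. ∎

**Corollary 12.** With the largest step size in Theorem 11, $\mathbb E\Phi_k\le\epsilon\Phi_0$ holds after

$$O\Big(\frac{\kappa^{3/2}}{p(1-p)\lambda_1\lambda_4}\log\frac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac{n_c\,\kappa^{3/2}}{(1-p)\lambda_1\lambda_4}\log\frac1\epsilon\Big)$$

computation steps and expected communication steps, respectively.

*Proof.* Apply Theorem 11, noting that an iteration uses one gradient per node and $pn_c$ communication steps on average. ∎

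The step size has the same order $L^{-1}\kappa^{-1/2}$ as the one obtained in [1] for a connected tracker graph. We do not claim that this range is optimal, and methods designed to save communication, such as [12], have a better dependence on $\kappa$.

Within the stated range, however, the rate is sharp up to a factor of two in the exponent. Take $d=1$, $W_2=I$ and $W_1=W_4\succeq0$. Use (9) with $H=\mu I$, where $\hat u$ is a unit eigenvector of $\Lambda$ with eigenvalue $\lambda=\lambda_4$. The means $a_k=-\mathbb E\langle\hat u,\mathbf x_k\rangle$ and $b_k=\mathbb E\langle\hat u,u_k\rangle$ satisfy

$$
\begin{aligned}
a_{k+1}&=\big(1-p\lambda-\alpha\mu(1-\lambda)\big)a_k+\alpha b_k,\\
b_{k+1}&=\alpha q\mu^2\lambda(1-\lambda)\,a_k+(1-\alpha\mu q\lambda)\,b_k.
\end{aligned}
$$

All coefficients are nonnegative and $(a_0,b_0)=(0,1)$, so $b_k\ge(1-\alpha\mu q\lambda)^k$. By Jensen's inequality, $\mathbb E\Phi_k\ge(1-\alpha\mu q\lambda_4)^{2k}\Phi_0$.

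## 4 An Example

Consider the line network $1-2-3-4$. Let $W_1=W_4$ have weight $1/4$ on each edge, let $W_2$ be arbitrary, and let $p<1$ and $d\ge2$. Corollary 8 gives Table 2.

**Table 2.** Behavior at small step sizes on the four-node line.

| Edges used by $W_3$ | $n_c=1$ | $n_c=2$ |
|---|---|---|
| none | convergent | convergent |
| one end edge | convergent | can diverge |
| the middle edge | can diverge | can diverge |
| any two edges, or all three | convergent | convergent |

The second row shows that an extra consensus step can destroy convergence. Suppose $W_3$ uses only the edge $\{1,2\}$. For $n_c=1$, node 2 is the only gateway of that cluster. For $n_c=2$, node 1 is also a gateway, and it cannot reach node 4, whereas node 2 can.

The first and third rows show that an extra edge can do the same. Suppose $W_3$ uses only $\{2,3\}$. The exit distributions of nodes 2 and 3 on the clusters $\{1\}$ and $\{4\}$ are $(1,0)$ and $(0,1)$ for $n_c=1$. They are $(\frac56,\frac16)$ and $(\frac16,\frac56)$ for $n_c=2$.

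For this design with $n_c=1$ and $d=2$, an explicit divergent instance is (9) with

$$H_1=\begin{pmatrix}13&8\\8&5\end{pmatrix},\quad H_2=\begin{pmatrix}2&4\\4&10\end{pmatrix},\quad H_3=\begin{pmatrix}2&-4\\-4&10\end{pmatrix},\quad H_4=\begin{pmatrix}13&-8\\-8&5\end{pmatrix}$$

and $\hat u=\big((-1,2),(2,0),(-1,-2)\big)$. All four matrices are positive definite. We have

$$\boldsymbol\ell=\big((-1,2),(1,0),(1,0),(-1,-2)\big),\qquad H\boldsymbol\ell=\big((3,2),(2,4),(2,-4),(3,-2)\big).$$

Hence $-M(H)\hat u=-Q^T\Lambda H\boldsymbol\ell=\hat u/4$. The proof of Theorem 7(iii), with $\lambda=1/4$, gives geometric divergence for all small $\alpha$. With $W_3=I$, the method solves the same problem at a linear rate.

## 5 Conclusions

We have determined which designs in the four-matrix gradient tracking framework converge at small step sizes on smooth strongly convex local functions. Communication steps conserve a corrected sum of the tracker over each cluster, and local steps move this quantity between clusters, weighted by the local curvature. This mechanism can replace the mixing of the tracker entirely. Under joint connectivity it is always stable in one dimension. In higher dimensions it is stable for all problems exactly when the gateways of each cluster share an exit distribution. The classification for directed networks and the largest admissible step size for an unmixed tracker remain open.

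## References

[1] A. S. Berahas, R. Bollapragada, S. Gupta. A flexible gradient tracking algorithmic framework for decentralized optimization. arXiv:2312.06814, 2023.

[2] A. S. Berahas, R. Bollapragada, S. Gupta. Balancing communication and computation in gradient tracking algorithms for decentralized optimization. arXiv:2303.14289, 2023.

[3] J. Xu, S. Zhu, Y. C. Soh, L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. *IEEE CDC*, 2015.

[4] P. Di Lorenzo, G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[5] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.

[6] G. Qu, N. Li. Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control Netw. Syst.*, 2018.

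[7] S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

[8] S. Pu, W. Shi, J. Xu, A. Nedić. Push-pull gradient methods for distributed optimization in networks. *IEEE Trans. Autom. Control*, 2021.

[9] E. D. H. Nguyen, S. A. Alghunaim, K. Yuan, C. A. Uribe. On the performance of gradient tracking with local updates. arXiv:2210.04757, 2022.

[10] Y. Liu, T. Lin, A. Koloskova, S. U. Stich. Decentralized gradient tracking with local steps. arXiv:2301.01313, 2023.

[11] T. Wu, Z. Li, Y. Sun. The effectiveness of local updates for decentralized learning under data heterogeneity. arXiv:2403.15654, 2024.

[12] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

[13] A. S. Berahas, R. Bollapragada, W. Wang. Adaptive sampling gradient tracking algorithms for decentralized stochastic optimization. arXiv:2612.12396, 2026.

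[14] Q. V. Tran, M. H. Trinh, H.-S. Ahn. Discrete-time matrix-weighted consensus. arXiv:2006.15530, 2020.

[15] J. G. Kemeny, J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[16] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] Z. Li, W. Shi, M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.*, 2019.

[18] G.-C. Rota, W. G. Strang. A note on the joint spectral radius. *Indag. Math.*, 1960.
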